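\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\Del}{\Delta}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Ts}{T^{\star}}
\newcommand{\qs}{q^{\star}}
\newcommand{\ps}{p^{\star}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Screen}{\textnormal{\textsc{Screen}}}
\newcommand{\Vote}{\textnormal{\textsc{Vote}}}

\title{Optimal One-Round Distributed Exploration\\ for Every Gap Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ players who must identify the best arm of a stochastic bandit and may communicate only once. The best known guarantee is $\tO(H/\sqrt{k})$ pulls per player, where $H$ is the sum of the inverse squared gaps, and it is tight in the worst case. We determine the optimal budget for each individual profile of gaps, up to a constant factor at any fixed confidence level. The answer is at most $\tO(1+H/k+\sqrt{H/k}/\Del_2)$, where $\Del_2$ is the smallest gap, so the speed-up exceeds $\sqrt{k}$ unless one arm carries a large share of $H$. We then give a single algorithm that knows nothing about the gaps and is within a factor $O(\sqrt{\log k})$ of the optimum on every profile. Finally, we prove that this factor is unavoidable.
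\end{abstract}

\section{Introduction}

When a large set of alternatives has to be compared by noisy experiments, it is natural to spread the work over many machines. The cheapest way to coordinate them is to let each run on its own and to merge their reports at the end. \citet{hillel} modeled this as a multi-armed bandit problem with $k$ players and one round of communication. Their main theorem finds the best of $n$ arms with probability $1-\del$ using
\begin{equation}\label{eq:old}
O\left(\frac{\log(1/\del)}{\sqrt{k}}\sum_{i=2}^n\frac{1}{\Del_i^2}\log\frac{n}{\Del_i}\right)
\end{equation}
pulls per player when $6\le\sqrt k\le n$, where $\Del_i$ is the gap of the $i$th best arm. They also exhibited an instance on which the speed-up $\sqrt{k}$ is optimal up to logarithmic factors.

That instance is special: it hides two almost identical arms among many worthless ones. What can be achieved on the other instances? And can the players achieve it without being told which instance they face?

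We answer both questions by separating two costs that \eqref{eq:old} treats as one. The first is the number $V$ of samples of the best arm that are needed to certify it. The second is the cost $W(t)$ of screening all arms to the resolution that a budget of $t$ pulls allows. A lone player can screen about a $t/W(t)$ fraction of the arms. Hence about $kt/W(t)$ players come across the best arm, and each of them can pull it about $t$ times. This suggests the equation
\[
kt^2=V\cdot W(t).
\]
We show that its solution, added to each player's share of the serial cost, is the optimal budget. The bound $H/\sqrt k$ is what results from replacing both $V$ and $W(t)$ by $H=\sum_i\Del_i^{-2}$, and either replacement can lose a polynomial factor.

The right fraction of arms to screen depends on the gaps. Trying all fractions on a geometric grid would cost a factor $\log k$. We show that the true price of not knowing the gaps is $\Theta(\sqrt{\log k})$.

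\subsection{Related Work}

The closest works are those of \citet{hillel} and \citet{tao}. The latter obtain a speed-up $\tilde\Omega(k^{(R-1)/R})$ with $R-1$ communication steps, without taking $\del$ as input, and prove worst-case lower bounds on the number of rounds. For one communication step their bound is again $\tO(H/\sqrt k)$. Later papers treat the selection of several arms \citep{kzz} and the total volume of communication \citep{kz}. We are not aware of an earlier one-round bound that is tight for every profile of gaps.

Both of our costs have roots in the serial problem. \citet{simulator} proved that the best arm must be pulled $\Omega(V)$ times; \citet{clqtopk} reach such bounds by reduction to a symmetric instance, as we do. The quantity $W(t)$ is a truncated form of the gap-entropy complexity, which was proposed by \citet{chenli}, studied by \citet{clq}, and shown to characterize the serial problem by \citet{akl} and \citet{yzz}.

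Our players follow the plan of \citet{hillel}: explore a random subset of the arms, exploit the winner, and pool the votes. The local search is the Exp-Gap Elimination of \citet{karnin}, with error probabilities proportional to the cost of each phase as in \citet{clq}. Our data-driven choice of a vote threshold is in the spirit of \citet{lepski}, and changes of measure for rare events were used in this model by \citet{tao}.

\section{Problem Setup and Statement of Results}

There are $n\ge2$ arms with $[0,1]$-valued rewards and means $p_1>p_2\ge\dots\ge p_n$; the players do not know this order. In a \emph{one-round algorithm with budget $T$}, each of $k$ players makes at most $T$ adaptive pulls and sees only her own rewards. All players then broadcast one message, and the output is computed from the messages. It should be the best arm with probability at least $1-\del$, where $\del\le1/3$. We write $L=\ln(1/\del)$ and $a\wedge b=\min\{a,b\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\tO$ hides factors polylogarithmic in $n,k,1/\del$ and $1/\eps$.

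Let $\Del_i=p_1-p_i$ and $H=\sum_{i\ge2}\Del_i^{-2}$. We call $\Del=(\Del_2,\dots,\Del_n)$ the \emph{gap profile}. The class $\cC(\Del)$ consists of all $n$-armed instances, in any order, whose $i$th best arm has gap at least $\Del_i$ for every $i\ge 2$. A guarantee that does not deteriorate when gaps grow, such as \eqref{eq:old}, holds on all of $\cC(\Del)$ once it holds for $\Del$. Optimality for a profile will always refer to this class.

The \emph{verification cost} is
\[
V=\max_{2\le i\le n}\frac{\ln(i/\del)}{\Del_i^2}.
\]
To define the screening cost, let $r_i=\lfloor\log_2(1/\Del_i)\rfloor$ be the \emph{scale} of arm $i$. A sequence $(\ell_r)_{r\ge0}$ is \emph{admissible} if $\ell_r\ge1$ and $|\ell_{r+1}-\ell_r|\le1$ for all $r$, and $\sum_re^{-\ell_r}\le1$. Its \emph{weights} $w_r=4^r\ell_r$ then satisfy
\begin{equation}\label{eq:ratio}
2w_r\le w_{r+1}\le8w_r .
\end{equation}
One may think of $w_r$ as the price of a test at accuracy $2^{-r}$ with error $e^{-\ell_r}$. Throughout, $t=4^R$ with $R\ge0$ an integer. Put
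\[
H(t)=\sum_{i=2}^n4^{r_i\wedge R},\qquad
W(t)=\inf_{\ell\text{ admissible}}\ \sum_{i=2}^nw_{r_i\wedge R},\qquad W=W(4^{r_2}).
\]
Here $H(t)$ is within a factor $4$ of $\sum_{i\ge2}(t\wedge\Del_i^{-2})$, and the next lemma shows that the \emph{screening cost} $W(t)$ is only slightly larger. Our complexity measure is
\begin{equation}\label{eq:Tstar}
\Ts=\tau+\frac{LW}{k},\qquad\text{where}\qquad
\tau=\min\bigl\{t\in\{1,4,16,\dots\}:\ kt^2\ge V\,W(t)\bigr\}.
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\pi_r\ge0$ and $0<\sum_r\pi_r\le1$, some admissible sequence has $\ell_r\le\ln(e/\pi_r)$ for all $r$.
\item[(b)] $W(t)$ is nonincreasing in the gaps, and $W(t)\le W(4t)\le8W(t)$. In particular, $t^2/W(t)$ at least doubles when $t$ is quadrupled.
\item[(c)] $H(t)\le W(t)\le\min\{nt,\ CH(t)\ln\ln(8n)\}$.
\item[(d)] $W(t)\le W$ and $V\le2LH\le8LW$.
\end{enumerate}
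\end{lemma}

\begin{proof}
For (a), take $\ell_r=\inf_s\{\ln(e/\pi_s)+|r-s|\}$ and note that $\sum_re^{-\ell_r}\le e^{-1}\sum_{j\in\mathbb Z}e^{-|j|}<1$. Part (b) follows from \eqref{eq:ratio}.

In (c), the lower bound holds because $\ell_r\ge1$, and $\pi_R=1$ gives $W(t)\le nt$. Next let $s=r_2\wedge R$ and $\pi_{s-j}=1/((j+1)(j+2))$ for $0\le j\le s$, so that $\ell_{s-j}\le1+2\ln(j+2)$. The arms with $r_i\wedge R\ge s-\log_2n$ contribute $O(H(t)\ln\ln(8n))$ in total. Every other arm contributes $O(4^s/n)=O(H(t)/n)$.

For (d), note that $W(t)$ is constant for $R\ge r_2$, that $\ln(i/\del)\le2L(i-1)$, and that $(i-1)\Del_i^{-2}\le H\le4W$.
\end{proof}

By (a) and Gibbs' inequality, $W(t)$ is within a factor $2$ of $H(t)(1+\mathrm{Ent})$, where $\mathrm{Ent}$ is the entropy of the shares that the truncated scales contribute to $H(t)$.

\subsection{Baseline approaches}

There are two natural competitors. \emph{Uniform sampling} splits the pulls evenly among the arms and needs $O(1+nV/k)$ pulls per player. It makes full use of the players, but treats a poor arm like a close contender. The \emph{vote} of \citet{hillel} discards poor arms cheaply, but always gives each player a $\Theta(1/\sqrt k)$ fraction of the arms, and is analyzed by the bound \eqref{eq:old}.

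Lemma~\ref{lem:basic} gives $\tau\le1+4\min\{nV/k,\sqrt{VW/k}\}$. Hence $\Ts=O(1+nV/k)$, and also
\begin{equation}\label{eq:explicit}
\Ts\le1+4\sqrt{\frac{VW}{k}}+\frac{LW}{k}
=\tO\left(1+\frac1{\Del_2}\sqrt{\frac Hk}+\frac Hk\right).
\end{equation}
The gain over both baselines can be polynomial. Take $\del=1/3$, $k=n$ and $\Del_i=\frac14(i/n)^{1/4}$. Then $V=\Theta(\sqrt n)$, and $H$ and all $W(t)$ are $\Theta(n)$ (use $\ell_r=r+1$). Both baseline bounds are $\Omega(\sqrt n)$, whereas $\Ts=\Theta(n^{1/4})$.

\subsection{Our results}

Table~\ref{tab:results} lists our bounds. If lower bounds on the gaps are given, a budget of $O(\Ts)$ suffices. Conversely, every profile with gaps at most $1/4$ requires $\Omega(\tau+(W+LH)/k)$ pulls per player. For fixed $\del$ the two bounds agree up to a constant. For arbitrary $\del$ the term $\tau$ is still matched, while the second term is matched up to a factor $O(\min\{L,\ln\ln(8n)\})$.

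Our main algorithm receives only $T$ and $\del$, and needs $O(\Ts\sqrt{\ln(2k)})$ pulls. By \eqref{eq:explicit} and Lemma~\ref{lem:basic}, for $\sqrt k\le n$ this is $O(LH\sqrt{\ln n}\,\ln\ln(8n)/\sqrt k)$. It therefore improves on the order of \eqref{eq:old} for every instance, including those on which the speed-up is only about $\sqrt k$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l||l|l}
\hline
\textsc{Setting}&\textsc{Source}&\textsc{Pulls per player}\\
\hline\hline
Baselines&Uniform sampling&$O(1+nV/k)$\\
&\citet{hillel,tao}&$\tO(H/\sqrt k)$\\
\hline
Gap bounds given&Theorem~\ref{thm:known}&$O(\Ts)$\\
&Theorem~\ref{thm:lower}&$\Omega(\Ts)$ for every profile\\
\hline
Gaps unknown&Theorem~\ref{thm:adaptive}&$O(\Ts\sqrt{\log k})$\\
&Theorem~\ref{thm:price}&$\Omega(\Ts\sqrt{\log k})$ for some profile\\
\hline
\end{tabular}
\caption{One-round best-arm identification with $\del=1/3$ and $k\ge2$.}\label{tab:results}
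\end{table}

\section{One Communication Round}\label{sec:alg}

We first describe how a player chooses her vote. Section~\ref{sec:known} uses this procedure when the gaps are known, Section~\ref{sec:adaptive} removes that assumption, and Section~\ref{sec:pac} treats $\eps$-best arms.

We use the following standard bounds. A binomial variable $X$ with mean $\mu$ satisfies $\Pr[X\le\mu/2]\le e^{-\mu/8}$, and $\Pr[X\ge y]\le(e\mu/y)^y$ for integers $y\ge1$. By Hoeffding's inequality, the difference of two independent averages, each of at least $N$ rewards, exceeds its mean by $\gamma$ or more with probability at most $e^{-N\gamma^2}$.

We also use Median Elimination \citep{evendar}, denoted $\mathrm{ME}(S,\eta)$. It always makes $O(|S|/\eta^2)$ pulls, and with probability at least $0.99$ it returns an arm whose mean is within $\eta$ of the best mean in $S$. Fix an absolute constant $\kappa\ge100$ so large that phase $r$ of \Screen{} in Algorithm~\ref{alg:local} makes at most $\kappa x_r\Lambda_r$ pulls. Both procedures then respect their budget $B$. All ties are broken by the random labels $U_i$, so \Vote{} treats the arms symmetrically.

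\begin{algorithm}[ht]
\caption{\textsc{Local exploration}}\label{alg:local}
$\Screen(A,B)$, for a set $A$ of labeled arms (if $A$ is empty, return nothing):
\begin{algorithmic}[1]
\STATE $S_0\gets A$
\FOR{phase $r=0,1,2,\dots$}
\STATE $x_r\gets4^r|S_r|$, \ $\Lambda_r\gets\ln(100+B/x_r)$, \ $\eta_r\gets2^{-r}/8$
\STATE if $\kappa\sum_{s\le r}x_s\Lambda_s>B$, \textbf{return} the arm of $S_r$ with the smallest label
\STATE $a\gets\mathrm{ME}(S_r,\eta_r)$
\STATE pull each $i\in S_r$ afresh $\lceil\Lambda_r/\eta_r^2\rceil$ times, and let $\bar p_i$ be its average
\STATE $S_{r+1}\gets\{i\in S_r:\bar p_i\ge\bar p_a-\eta_r\}$
\ENDFOR
\end{algorithmic}
\medskip
$\Vote(Q,B)$, for a finite set of rates $Q\subset(0,1]$:
\begin{algorithmic}[1]
\STATE give each arm $i$ an independent label $U_i$, uniform on $[0,1]$
\STATE for each $q\in Q$, run $\Screen(A_q,B/(2|Q|))$ on $A_q=\{i:U_i\le q\}$
\STATE let $A$ be the set of arms returned; \textbf{return} $\Screen(A,B/2)$, abstaining if $A$ is empty
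\end{algorithmic}
\end{algorithm}

The preference for small labels is what lets a player try several rates at once. A rate that is too large may produce a candidate which she cannot tell apart from the best arm. Such a candidate typically has a large label, and so does no harm. As a result, the next lemma puts no condition on the other rates in $Q$. Its proof is in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:vote}
There is an absolute constant $C_0\ge1$ with the following property. If $B\ge C_0|Q|t$ and some $q\in Q$ satisfies $q\le t/(10W(t))$, then $\Vote(Q,B)$ returns arm $1$ with probability at least $q/2$.
\end{lemma}

\subsection{Best-arm Identification with Known Gaps}\label{sec:known}

Let $K$ be a large absolute constant. Here and in Section~\ref{sec:adaptive} we may assume $k\ge KL$. Otherwise, let each player simulate $\lceil KL/k\rceil\le2KL/k$ players. The simulated system has between $KL$ and $2KL$ players, so its value of $\Ts$ is at most $6W$ by \eqref{eq:explicit} and Lemma~\ref{lem:basic}(d). Either theorem below then asks for $O(W)$ pulls per simulated player, that is, $O(LW/k)$ per real player.

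By Lemma~\ref{lem:basic}(b), there is a power of four $t=O(\Ts)$ with $kt^2\ge KVW(t)$ and $kt\ge KLW$. Fix such a $t$ and let $\qs=\min\{1,t/(10W(t))\}$. Checking the two cases of the minimum with Lemma~\ref{lem:basic}(d) gives
\begin{equation}\label{eq:qstar}
k\qs\ge KL/10\qquad\text{and}\qquad k\qs t\ge KV/10.
\end{equation}

After voting, each player who did not abstain pulls her arm $u$ more times. Let $k_i$ be the number of votes for arm $i$, and let $\hat p_i$ be the average of its $k_iu$ new rewards. For $b>0$, let $\Top(b)$ be an arm maximizing $\hat p_i$ among the arms with $k_i\ge b$, if there are any. Whenever an output is undefined, an arbitrary arm is returned.

\begin{algorithm}[ht]
\caption{\textsc{Tuned vote}}\label{alg:known}
\begin{algorithmic}[1]
\REQUIRE profile $\Del$ and confidence $\del$, which determine $t$ and $\qs$
\FOR{each player}
\STATE \textsc{Explore}: run $\Vote(\{\qs\},C_0t)$
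\STATE \textsc{Exploit}: pull the chosen arm $u=t$ times; broadcast the arm and the average
\ENDFOR
\STATE \textbf{return} $\Top(k\qs/4)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
For all $k,\del$ and $\Del$, Algorithm~\ref{alg:known} uses $O(\Ts)$ pulls per player and finds the best arm of every instance in $\cC(\Del)$ with probability at least $1-\del$.
\end{theorem}

The proof needs one fact about the \textsc{Exploit} stage.

\begin{lemma}\label{lem:top}
Let $b_0u\ge2V$. Conditionally on the votes, with probability at least $1-\del/4$ we have $\Top(b)=1$ for all $b$ with $b_0\le b\le k_1$.
\end{lemma}

\begin{proof}
We may assume $k_1\ge b_0$. The probability that some $i\ne1$ with $k_i\ge b_0$ has $\hat p_i\ge\hat p_1$ is at most
$\sum_{i\ge2}e^{-b_0u\Del_i^2}\le\sum_{i\ge2}(\del/i)^2\le\del/4$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:known})]
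The values of $V$ and $W(t)$ for an instance in $\cC(\Del)$ are at most those for $\Del$. By Lemma~\ref{lem:vote}, the players independently vote for the best arm with probability at least $\qs/2$. Hence $\Pr[k_1<k\qs/4]\le e^{-k\qs/16}\le\del/4$ by \eqref{eq:qstar}. Again by \eqref{eq:qstar}, Lemma~\ref{lem:top} applies with $b_0=k\qs/4$.
\end{proof}

\subsection{Best-arm Identification with Unknown Gaps}\label{sec:adaptive}

Algorithm~\ref{alg:known} uses the gaps to choose the rate and the vote threshold. There are about $\log k$ plausible rates, and we let each player try about $\lambda=\sqrt{\log k}$ of them with a budget $\lambda$ times larger. The best arm then gets $\lambda$ times fewer votes, but each vote brings $\lambda$ times more samples. The threshold is estimated from the messages. Algorithm~\ref{alg:adaptive} gives the details.

\begin{algorithm}[ht]
\caption{\textsc{Adaptive vote}}\label{alg:adaptive}
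\begin{algorithmic}[1]
\REQUIRE budget $T$ and confidence $\del$
\STATE $J\gets\lceil\log_2(k/L)\rceil$, \ $\lambda\gets\lceil\sqrt{J+1}\rceil$, \ $u\gets\lfloor T/4\rfloor$; the \emph{rates} are $1,\frac12,\dots,2^{-J}$
\STATE throughout, replace each reward $X$ by a random bit with mean $1/4+X/2$
\FOR{each player}
\STATE let $Q$ be the union of the $\lambda$ smallest rates and a uniformly random set of $\lambda$ rates
\STATE \textsc{Explore}: run $\Vote(Q,T/2)$
\STATE \textsc{Exploit}: pull the chosen arm in two batches of $u$; broadcast it and both averages
\ENDFOR
\STATE let $\hat p_i$ (which defines $\Top$) and $\tilde p_i$ be the pooled averages of the first and second batches
\STATE $\mathcal F\gets\{\Top(2^sL):s=0,\dots,J\}$, and $\gamma_i\gets\sqrt{4\lambda L/(k_iu)}$ for $i\in\mathcal F$
\STATE $\mathcal F'\gets\{i\in\mathcal F:\tilde p_i+\gamma_i\ge\tilde p_j-\gamma_j\text{ for all }j\in\mathcal F\}$
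\STATE \textbf{return} $\Top(\bar k/48)$, where $\bar k=\max_{i\in\mathcal F'}k_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
There is an absolute constant $C$ such that Algorithm~\ref{alg:adaptive} finds the best arm with probability at least $1-\del$ on every instance for which
\[
T\ge C\,\Ts\sqrt{\ln(2+k/L)} .
\]
It uses one round, in which each player sends $O(1+L/k)$ numbers, and no shared randomness.
\end{theorem}

Step 2 makes the arms Bernoulli with means in $[1/4,3/4]$ and halves the gaps. This multiplies $V$ by $4$, and $W(t)$ and $W$ by at most $8$. By Lemma~\ref{lem:basic}(b), $\Ts$ grows by at most a constant factor, so we let all quantities refer to the modified instance. With $t$ and $\qs$ as in Section~\ref{sec:known}, it suffices to treat $T\ge4C_0\lambda t$. In particular, $u\ge T/8$.

Let $\rho_i$ be the probability that a given player votes for arm $i$, and put $\mu=k\rho_1$ and $K_0=10^5$. The first lemma says that the best arm gets enough votes and enough samples, with a surplus of one or the other.

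\begin{lemma}\label{lem:surplus}
If $K$ is large enough, then $\mu\ge K_0L$ and $\mu T\ge K_0V$. Moreover, at least one of the following holds:
\[
\textup{(A)}\quad\mu T\ge K_0\lambda V,\qquad\qquad\textup{(B)}\quad\mu\ge K_0\lambda^3L.
\]
\end{lemma}

The second says that a very close competitor cannot be much more popular than the best arm.

\begin{lemma}\label{lem:fair}
If $T\Del_i^2\le1/(20(J+1))$, then $\rho_i\le3\rho_1$.
\end{lemma}

\begin{proof}[Proof (of Theorem~\ref{thm:adaptive})]
Each of the following statements fails with probability at most $\del/4$.
\begin{enumerate}
\item[(i)] \emph{$k_1\ge\mu/2$.} The failure probability is at most $e^{-\mu/8}$.
\item[(ii)] \emph{$\Top(b)=1$ whenever $\mu/96\le b\le k_1$.} This is Lemma~\ref{lem:top}, since $\mu u/96\ge2V$.
\item[(iii)] \emph{$|\tilde p_i-p_i|\le\gamma_i$ for all $i\in\mathcal F$.} Given the votes, the second batches are independent of $\mathcal F$, and $|\mathcal F|\le\lambda^2$. The failure probability is thus at most $2\lambda^2e^{-8\lambda L}$.
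\item[(iv)] \emph{If \textup{(B)} holds, every arm with $\rho_i\le3\rho_1$ has $k_i\le24\mu$.} For such an arm and $y=\lceil24\mu\rceil$,
\[
\Pr[k_i\ge y]\le\Bigl(\frac{ek\rho_i}{y}\Bigr)^y\le\frac{8k\rho_i}{y}\Bigl(\frac e8\Bigr)^y\le\rho_i\,2^Je^{-24\mu}.
\]
Sum over $i$, using $\sum_i\rho_i\le1$ and $\mu\ge(J+1)L$.
\end{enumerate}
Assume that all four hold. Since $L\le k_1\le2^JL$, some $s\in\{0,\dots,J\}$ has $k_1/2<2^sL\le k_1$. So $1\in\mathcal F$ by (i) and (ii), and then $1\in\mathcal F'$ by (iii). Thus $\bar k\ge k_1$.

Let $i\in\mathcal F'$ have $k_i=\bar k$. Then $\gamma_i\le\gamma_1$, and (iii) gives $p_i+2\gamma_i\ge p_1-2\gamma_1$. Hence
\[
\Del_i^2\le16\gamma_1^2\le\frac{1024\,\lambda L}{\mu T}.
\]
In case (A) the right side is less than $L/V\le\Del_2^2$, so $i=1$. In case (B) we get $T\Del_i^2\le1/(20\lambda^2)$, so Lemma~\ref{lem:fair} and (iv) give $k_i\le24\mu\le48k_1$. In both cases $\mu/96\le\bar k/48\le k_1$, and the output is arm $1$ by (ii).
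\end{proof}

\subsubsection{Proofs of Lemmas}\label{sec:lemmas}

Lemma~\ref{lem:vote} follows from a bound for a single call of \Screen{}.

\begin{lemma}\label{lem:screen}
Fix distinct labels, $t=4^R$ and an admissible sequence, and put $z_i=t\wedge w_{r_i\wedge R}$ for $i\ge2$. There is an absolute constant $C_1\ge1$ such that, for every $A$ containing arm $1$,
\[
\Pr[\Screen(A,B)\ne1]\le0.01+\frac{C_1}{B}\Bigl(t+\sum_{i\in A\setminus\{1\}}z_i\Bigr)+\frac1t\sum_{i\in A:\,U_i<U_1}z_i .
\]
\end{lemma}

\begin{proof}
Set $S_r=\emptyset$ for indices $r$ that the loop does not reach. Suppose that a phase $r\ge r_i$ is carried out with $1,i\in S_r$. Then $\Del_i>4\eta_r$. If ME succeeds, $p_a-p_i\ge3\eta_r$, and $i$ survives with probability at most $e^{-\Lambda_r}\le0.01$. So $i$ survives the phase with probability at most $0.02<1/16$, and
\begin{equation}\label{eq:survive}
\Pr[1,i\in S_r]\le16^{-\max\{r-r_i,0\}}\qquad\text{for all }r.
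\end{equation}
If the output is not arm $1$, one of three events occurs.

\emph{Arm $1$ is eliminated.} A phase that is carried out does this with conditional probability at most $e^{-\Lambda_r}\le x_r/B$. The sum of $x_r$ over such phases never exceeds $B/\kappa$, so the event has probability at most $0.01$.

\emph{$S_R$ contains arm $1$ and an arm $i$ with $U_i<U_1$.} By \eqref{eq:survive}, for a given $i$ this has probability at most $4^{r_i\wedge R}/t\le z_i/t$.

\emph{The procedure returns at an index $r<R$ with $1\in S_r$.} Write $\sum'$ for a sum over all $r<R$ with $1\in S_r$. On this event $\kappa\sum'x_r\Lambda_r>B$. The numbers $\pi_r=(e^{-\ell_r}+2^{r-R})/(4\kappa)$, $r<R$, sum to at most $1/(2\kappa)$, and
\[
x_r\Lambda_r\le x_r\ln\frac{100}{\pi_r}+x_r\ln\Bigl(1+\frac{\pi_rB}{x_r}\Bigr)\le Cx_r\min\{\ell_r,R-r\}+\pi_rB .
\]
The event therefore implies that $Y=\sum'4^r|S_r|\min\{\ell_r,R-r\}$ is at least $cB$. Any arm contributes at most $\sum_{r<R}4^r(R-r)\le t$ to $Y$. By \eqref{eq:survive} and \eqref{eq:ratio}, the expected contribution of an arm $i\ne1$ is also at most
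\[
\sum_{r<R}w_r16^{-\max\{r-r_i,0\}}\le3w_{r_i\wedge R}.
\]
Hence $\E Y\le t+3\sum_{i\in A\setminus\{1\}}z_i$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:vote})]
Choose an admissible sequence with $\sum_{i\ge2}z_i\le2W(t)$, and condition on the event $U_1\le q$, which has probability $q$. The sum $\sum_{i\in A_q\setminus\{1\}}z_i$ has expectation at most $2qW(t)\le t/5$. By Lemma~\ref{lem:screen}, the call on $A_q$ misses arm $1$ with probability at most $0.21+2.4C_1/C_0$.

The final call has at most $|Q|$ arms, each with $z_i\le t$, and those with a label below $U_1$ belong to $A_q$. So the probability that it receives arm $1$ and returns another arm is at most $0.21+2C_1/C_0$. For $C_0=60C_1$ the two bounds add up to less than $1/2$.
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:surplus})]
By \eqref{eq:qstar}, $\qs\ge2^{-J}$. The largest rate $q\le\qs$ therefore satisfies $kq\ge KL/20$ and $kqt\ge KV/20$. Since $T/2\ge C_0|Q|t$, Lemma~\ref{lem:vote} applies whenever $q\in Q$.

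If $q$ is among the $\lambda$ smallest rates, then $\mu\ge kq/2\ge KL/40$ and $\mu T\ge K\lambda V/40$. This gives the claim with (A).

Otherwise $q\in Q$ with probability $\lambda/(J+1)\ge1/\lambda$, so $\mu\ge kq/(2\lambda)$ and $\mu T\ge KV/40$. In this case also $kq\ge k2^{\lambda-J}\ge2^{\lambda-1}L$. The geometric mean of our two lower bounds on $kq$ yields $\mu\ge L\sqrt{K/160}\cdot2^{\lambda/2}/\lambda$. As $\inf_{\lambda\ge1}2^{\lambda/2}/\lambda^4>0$, (B) holds for large $K$.
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:fair})]
Let $P$ be the law of one player's \textsc{Explore} stage, let $P'$ be its law when the means of arms $1$ and $i$ are exchanged, and let $\Gamma=dP/dP'$. By symmetry, a vote for $i$ has probability $\rho_1$ under $P'$. Each pull changes $\ln\Gamma$ by at most $4\Del_i$ in absolute value, and the change has nonpositive conditional mean under $P'$. With $a=J+1$, Hoeffding's lemma gives $\E_{P'}\Gamma^a\le\exp(8a^2T\Del_i^2)$. By Lemma~\ref{lem:surplus}, $\rho_1\ge L/k\ge2^{-J}$. H\"older's inequality now gives
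\[
\rho_i\le(\E_{P'}\Gamma^a)^{1/a}\rho_1^{1-1/a}\le2e^{0.4}\rho_1\le3\rho_1.\qedhere
\]
\end{proof}

\subsection{$(\eps,\del)$-PAC Algorithm}\label{sec:pac}

The bound \eqref{eq:explicit} extends to the search for an arm with gap at most $\eps$; here we do not optimize logarithmic factors. Ties for the best mean are now allowed, with $r_i=\infty$ if $\Del_i=0$. Lemmas~\ref{lem:basic}(a--c), \ref{lem:vote} and~\ref{lem:screen} hold with the same proofs. Let $d=\max\{\Del_2,\eps\}$ and $H_\eps=\sum_{i\ge2}\max\{\Del_i,\eps\}^{-2}$. Since $d^{-2}\le H_\eps$, the following refines the $\tO(H_\eps/\sqrt k)$ bound of \citet{hillel}.

\begin{theorem}\label{thm:pac}
There is a one-round algorithm that, given $T$, $\eps\in(0,1]$ and $\del$, finds an $\eps$-best arm with probability at least $1-\del$ once $T$ exceeds a threshold of order
\[
\tO\left(1+\frac1d\sqrt{\frac{H_\eps}{k}}+\frac{H_\eps}{k}\right).
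\]
\end{theorem}

\begin{proof}
Consider the $D=O(\ln(2/\eps)\ln(2n))$ pairs $(t,q)$ in which $t\le\eps^{-2}$ is a power of four and $q\in[1/(20n),1]$ is a power of $1/2$. A \emph{trial} runs $\Vote(\{q\},C_0t)$ and then exploits the chosen arm for $t$ pulls. With $T'=T/(2C_0D)$, each player runs $\lfloor T'/t\rfloor$ trials for each pair. Let $N_i$ and $\hat p_i$ be the number and the average of all exploiting pulls of arm $i$. The output maximizes $\hat p_i-\gamma_i$ over arms with $N_i>0$, where $\gamma_i=\sqrt{\ln(4n/\del)/N_i}$. With probability at least $1-\del/2$ all these arms have $|\hat p_i-p_i|\le\gamma_i$, and then the output has gap at most $2\gamma_1$.

Assume $T'\ge1$. Let $t$ be the largest power of four not exceeding $T'\wedge d^{-2}$, and let $q$ be the largest power of $1/2$ not exceeding $1\wedge t/(10W(t))$. By Lemma~\ref{lem:basic}(c) this is one of our pairs, and $q\ge ct/(H_\eps\ln\ln(8n))$ because $t$ and $H(t)$ are at most $H_\eps$. There are at least $kT'/(2t)$ trials for this pair. By Lemma~\ref{lem:vote}, the expected number $\mu$ of them that choose arm $1$ is at least $ckT'/(H_\eps\ln\ln(8n))$. Suppose that
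\[
kT'\min\{T'd^2,1\}\ge CH_\eps\ln\ln(8n)\ln(4n/\del),
\]
which holds above a threshold of the stated order. Then $\mu\ge\mu td^2\ge16\ln(4n/\del)$. With probability at least $1-\del/2$ we thus have $N_1\ge\mu t/2$, and so $2\gamma_1<d$. An arm with gap less than $d$ is $\eps$-best.
\end{proof}

\section{Lower Bounds}

Our lower bounds use Bernoulli arms with means in $[1/4,3/4]$, and allow unbounded messages and shared randomness. We may therefore assume that the algorithm is \emph{symmetric}, meaning that it starts by applying a shared uniformly random permutation to the arms. In this section arms are numbered by position rather than by mean.

Let $\kl$ be the binary relative entropy. For $p,p'\in[1/4,3/4]$ we have $\kl(p,p')\le6(p-p')^2$. Suppose that a bounded sequential experiment draws $N$ samples from a coin of bias $p$, and that nothing else in it depends on $p$. By the chain rule \citep[see][Lemma 1]{kcg}, its law $P_p$ satisfies
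\begin{equation}\label{eq:chain}
\kl\bigl(P_p(\mathcal E),P_{p'}(\mathcal E)\bigr)\le\KL(P_p\|P_{p'})\le6(p-p')^2\,\E_pN
\end{equation}
for every event $\mathcal E$. We also use $\kl(2/3,b)\ge\frac23\ln\frac1b-0.64\ge\frac1{12}\ln\frac1b$ for $b\le1/3$, and the Donsker--Varadhan inequality for bounded $\phi$:
\begin{equation}\label{eq:dv}
\E_P\phi\le\KL(P\|P')+\ln\E_{P'}e^{\phi}.
\end{equation}

\subsection{A Lower Bound for Every Gap Profile}

\begin{theorem}\label{thm:lower}
Let $\Del$ be any profile with $\Del_n\le1/4$. A one-round algorithm with budget $T$ that finds the best arm with probability at least $1-\del$ on all instances in $\cC(\Del)$ must have
\[
T\ge c\left(\tau+\frac{W+LH}{k}\right).
\]
\end{theorem}

The main tool concerns a single coin. If an experiment spends a certain fraction of its budget on a good coin, then on a worse coin it must pay that fraction of the screening price, up to a constant. Serial entropy bounds \citep{clq} start from an algorithm that is correct with high probability. A single player need not be correct at all, so we require a statement that holds for an arbitrarily small fraction.

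\begin{lemma}\label{lem:coin}
Suppose that an experiment as above always has $N\le t=4^R$, and fix $\ps\in[1/4,3/4]$. There is an admissible sequence such that
\[
\E_pN\ge c\,w_r\,\frac{\E_{\ps}N}{t}
\]
for all $0\le r\le R$ and all $p\in[1/4,3/4]$ with $|p-\ps|\le2^{1-r}$.
\end{lemma}

\begin{proof}
Assume $\E_{\ps}N>0$. Let $f_r=N/(N+4^r)$, $F_r=\E_{\ps}f_r$ and $G_r=F_r-F_{r+1}>0$. Fix $r$ and $p$ as in the statement, and put $x=N/4^r$ and $a=\E_px$. Then $f_r=x/(1+x)$ and $f_r-f_{r+1}=3f_r/(4+x)$. By \eqref{eq:chain}, $\KL(P_p\|P_{\ps})\le24a$.

First stop the experiment after $4^r$ samples. The stopped experiment determines $h=x\wedge1$, and its divergence is at most $24\E_ph$. Applying \eqref{eq:dv} with $\phi=-h$, and using $e^{-h}\le1-h/2$, gives $\E_{\ps}h\le50\E_ph$. Since $f_r\le h\le2f_r$,
\begin{equation}\label{eq:F}
F_r\le100\,\E_pf_r\le100a .
\end{equation}

Next let $\theta=\sqrt{F_r/G_r}\ge1$ and $\phi=\ln(1+2\theta^2(f_r-f_{r+1}))\ge0$. If $x\le\theta$, then $\phi\ge\ln(1+\theta f_r)\ge f_r\ln(1+\theta)$ by concavity. If $x>\theta$, then $x\ge f_r\ln(1+\theta)$. So $f_r\ln(1+\theta)\le\phi+x$ always, and \eqref{eq:dv} and \eqref{eq:F} yield
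\[
\frac{F_r}{100}\ln(1+\theta)\le\E_p\phi+a\le25a+\ln(1+2F_r)\le225a .
\]
As $1+2\ln\theta\le4\ln(1+\theta)$, we conclude that $a\ge cF_r\ln(eF_r/G_r)$.

Finally, let $\rho=F_{R+1}\ge\E_{\ps}N/(5t)$, and let $\pi_r=\rho/F_{r+1}-\rho/F_r$ for $0\le r\le R$. These numbers do not depend on $p$, and their sum telescopes to at most $1$. Since $\pi_r\ge\rho G_r/F_r^2$ and $F_r\ge\rho$,
\[
\ln\frac e{\pi_r}\le\ln\frac{eF_r}{G_r}+\ln\frac{F_r}{\rho}\le\frac{F_r}{\rho}\ln\frac{eF_r}{G_r}.
\]
The sequence given by Lemma~\ref{lem:basic}(a) therefore satisfies $\E_pN=4^ra\ge c\rho w_r$.
\end{proof}

We plant the coin in a random environment. Fix $m\in\{2,\dots,n\}$, and put $d=\Del_m$, $\ps=\frac12+d$ and $y_i=\frac12-\Del_{\max\{i,m\}}$. Let $\nu$ be the distribution on $\{2,\dots,n\}$ that gives mass $1/(20(n-1))$ to each point and adds the remaining mass to $n$. Arm $1$ is the coin, of bias $p$. Arm $2$ has mean $\frac12$. Arms $3,\dots,n$ have means $y_{I_3},\dots,y_{I_n}$, where the $I_j$ are drawn independently from $\nu$. The expectation $\E_p$ includes these draws. Let $Z=|\{j:I_j\le m\}|$.

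\begin{lemma}\label{lem:env}
With probability at least $1/3$ the environment is \emph{good}, in the sense that $Z+1\ge m/22$ and both instances with $p=\frac12\pm d$ belong to $\cC(\Del)$.
\end{lemma}

\begin{proof}
For $2\le i<n$, the number of indices $I_j\le i$ is binomial with mean at most $(i-1)/20$. It reaches $i-1$ with probability at most $(e/20)^{i-1}$, and these bounds sum to less than $0.16$. Suppose that this happens for no $i$. Then, for every $i$, at most $i-1$ entries of the list $m,\max\{I_3,m\},\dots,\max\{I_n,m\}$ are at most $i$. When $p=\frac12-d$, the gaps are the entries of $\Del$ indexed by this list, so the instance is in $\cC(\Del)$. When $p=\frac12+d$, the first of these gaps is unchanged and the others grow.

The variable $Z$ is binomial with mean at least $(m-2)/20$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \citep{kaas}. In that case $Z+1\ge\max\{1,(m-2)/20\}\ge m/22$.
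\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:lower})]
Take a fixed group of players, with combined budget $B$, and run them one after another. Let $N$ count their pulls of arm $1$. Nobody receives a message before finishing her pulls, so this is an experiment of the type in \eqref{eq:chain}. If $p=y_I$ with $I$ drawn from $\nu$, then arms $1,3,\dots,n$ are exchangeable and $\E N\le B/(n-1)$. Hence $\sum_{i\ge2}\E_{y_i}N\le20B$. Stop the experiment at the $t$th pull of arm $1$, and apply Lemma~\ref{lem:coin} with $p=y_i$ and $r=r_{\max\{i,m\}}\wedge R$. For some admissible sequence we obtain
\begin{equation}\label{eq:key}
B\ge c\,\frac{\E_{\ps}[N\wedge t]}{t}\sum_{i=2}^nw_{r_{\max\{i,m\}}\wedge R}.
\end{equation}

\emph{The term $\tau$.} Let $m$ attain the maximum in the definition of $V$, and let $t$ be the power of four in $[T,4T)$. For $2\le i\le m$ we have $d^2/\Del_i^2\le\ln(m/\del)/\ln(i/\del)\le1+\ln(m/i)$ and $2^{r_i-r_m}\le2d/\Del_i$. By \eqref{eq:ratio} and $\int_0^1(1-\ln x)^2dx=5$,
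\[
\sum_{i=2}^mw_{r_i\wedge R}\le8w_{r_m\wedge R}\sum_{i=2}^m\Bigl(1+\ln\frac mi\Bigr)^{3/2}\le80(m-1)\,w_{r_m\wedge R}.
\]
So the sum in \eqref{eq:key} is at least $W(t)/80$. Applying \eqref{eq:key} to each player separately shows that the total number $N_{\rm all}$ of pulls of arm $1$ satisfies
\[
\E_{\ps}N_{\rm all}\le Ckt^2/W(t).
\]
Now fix a good environment. For $p=\ps$, the output is arm $1$ with probability at least $2/3$. For $p=\frac12-d$, arm $1$ is one of at least $Z+1$ identical suboptimal arms, so by symmetry it is the output with probability at most $\del/(Z+1)$. By \eqref{eq:chain}, the conditional expectation of $N_{\rm all}$ under $\ps$ is at least
\[
\frac{\ln((Z+1)/\del)}{288\,d^2}\ge\frac{\ln(m/\del)}{1152\,d^2}=\frac{V}{1152}.
\]
With Lemma~\ref{lem:env} this gives $kt^2\ge cVW(t)$. Lemma~\ref{lem:basic}(b) then implies $\tau=O(t)=O(T)$.

\emph{The term $W/k$.} Take $m=2$ and $t=4^{r_2}\le d^{-2}$, and fix a good environment. If $N_{\rm all}\ge t$ has probability at least $1/6$ under $\ps$, the conditional expectation of $N_{\rm all}\wedge t$ is at least $t/6$. Otherwise, the event that $N_{\rm all}<t$ and arm $1$ is returned has probability at least $1/2$ under $\ps$, and at most $1/3$ under $\frac12-d$. This event is determined by the stopped experiment, so by \eqref{eq:chain} that expectation is at least $c/d^2\ge ct$. Thus $\E_{\ps}[N_{\rm all}\wedge t]\ge ct$, and \eqref{eq:key} for the group of all players gives $kT\ge cW$.

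\emph{The term $LH/k$.} This is the classical argument of \citet{mannor}. Start from the means $\frac12,\frac12-\Del_2,\dots,\frac12-\Del_n$. Raising arm $i$ to $\frac12+\Del_i$ changes the best arm and keeps the instance in $\cC(\Del)$. By \eqref{eq:chain}, arm $i$ of the original instance is pulled at least $cL/\Del_i^2$ times in expectation. Summing over $i$ gives $kT\ge cLH$.
\end{proof}

\subsection{The Price of Unknown Gaps}

We next show that the extra factor in Theorem~\ref{thm:adaptive} is necessary.

\begin{theorem}\label{thm:price}
Let $\del=1/3$, $k\ge64$ and $n=k^2$. There is a family of $n$-armed instances such that
\begin{itemize}
\item every instance in the family has $\Ts=O(n)$;
\item a one-round algorithm that succeeds with probability at least $2/3$ on all of them needs a budget $T\ge cn\sqrt{\ln k}$.
\end{itemize}
\end{theorem}

\begin{proof}
For integers $3\le s\le\log_4k$, let $d_s=2^s/\sqrt{kn}\le1/k$. The family consists of all permutations of the mean vectors
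\[
\bigl(\tfrac12+2^{-s}+d_s,\ \tfrac12+2^{-s},\ \tfrac12,\dots,\tfrac12\bigr).
\]
Since $4^s\ln(3n)\le k^2\le kn4^{-s}$, we have $V=O(kn4^{-s})$. The gaps occupy at most two scales, so Lemma~\ref{lem:basic}(a) gives $W(t)=O(t+n4^s)$ and $W=O(d_s^{-2}+n4^s)=O(kn)$. For the power of four $t\in[n,4n)$ we get $VW(t)=O(kt^2)$. Hence $\tau=O(n)$ and $\Ts=O(n)$.

Let $P_0$ be the law of the run when all means are $\frac12$. Let $P_s$ be its law when arms $1$ and $2$ are both raised to $\frac12+2^{-s}$. Under $P_s$, one of these two arms is returned with probability at most $1/2$. Raising that arm by $d_s$ gives a member of the family, on which it is returned with probability at least $2/3$. By \eqref{eq:chain}, the total number $N_{\rm all}$ of pulls of arms $1$ and $2$ satisfies
\begin{equation}\label{eq:need}
4^s\,\E_sN_{\rm all}\ge c\,4^s/d_s^2=ckn .
\end{equation}

Now fix a player, and let $N$ count her pulls of arms $1$ and $2$. Let $M_v$ be the sum of $X-\frac12$ over the rewards $X$ that she has drawn from these two arms by time $v$, and let $M^*=\max_{0\le v\le T}M_v$. Under $P_0$ this is a martingale, and $\E_0N\le2T/n$ by symmetry. Doob's inequality gives
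\[
\E_0(M^*)^2\le4\,\E_0M_T^2=\E_0N\le2T/n .
\]
The likelihood ratio $dP_s/dP_0$ of her history up to time $v$ is at most $\exp(4\cdot2^{-s}M_v)$. The steps of $M$ lie in $\{0,\pm\frac12\}$, so the ratio is at most $e^4$ up to and including the first time that $M$ reaches $2^s$. Distinguishing whether this time occurs, we get
\[
\E_sN\le e^4\bigl(\E_0N+T\,P_0[M^*\ge2^s]\bigr).
\]
Multiply by $4^s$ and sum over $s$. Since $\sum_s4^s\le\frac43k$ and $\sum_s4^s\mathbf 1[M^*\ge2^s]\le\frac43(M^*)^2$, we obtain
\[
\sum_s4^s\,\E_sN\le C(k+T)T/n .
\]
Adding over the players and comparing with \eqref{eq:need}, which holds for $\Omega(\ln k)$ values of $s$, gives $T(k+T)\ge cn^2\ln k$. As $k\le n$, this implies $T\ge cn\sqrt{\ln k}$.
\end{proof}

\section{Conclusions and Further Research}

With one round of communication, the budget for a gap profile is set by the balance $kt^2=VW(t)$ between screening and verification, together with each player's share of the serial cost. At fixed confidence this description is exact up to constants, and not knowing the gaps costs a further factor $\Theta(\sqrt{\log k})$ in the worst case.

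Three questions remain open. When $\del\to0$, our upper bound contains $LW/k$ and our lower bound $(W+LH)/k$, and we do not know the exact form of this term. For $\eps>0$ we have no matching lower bound, and an abundance of $\eps$-best arms should allow further savings. Finally, it would be interesting to find the analogue of \eqref{eq:Tstar} for two or more rounds, where the players can use what they learned in one round to shrink the screening problem of the next.

\end{document}
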